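# Limited-memory shifted variable metric methods for nonsmooth convex minimization with few ill-conditioned directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A limited-memory variable metric method for nonsmooth convex functions is given. Suppose that on every level the function has condition number at most $\kappa$ in some unknown metric $\zeta I+A$, where $A$ has rank at most $r$ and may be indefinite. Given $r$, $\kappa$ and a bound on the initial level set, the method stores $O(r)$ vectors and needs $r\kappa^2$ evaluations, up to logarithmic factors. The bound is independent of the dimension and is logarithmic in the accuracy if the optimal value is known. For $r\le\kappa^2/64$ it is shown that no deterministic method, whatever its memory, can improve the product $r\kappa^2$. A modified method has a dimension-free bound, polynomial in $r$, $\kappa$ and the logarithm of the accuracy, if the function is merely well conditioned along an unknown subspace of codimension $r$. Both methods rest on a rule for discarding basis vectors whose total damage can be bounded and which also determines the shift.

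**Keywords**

Nonsmooth convex minimization, variable metric methods, limited-memory methods, global linear convergence, oracle complexity

## 1 Introduction

Limited-memory variable metric (VM) methods compute their directions from matrices in the class

$$\mathcal S_r=\{\zeta I+A\succ0:\ \zeta>0,\ A=A^T,\ \operatorname{rank}A\le r\},$$

which is closed under inversion. Vlček and Lukšan [18] set out to construct such a method for nonsmooth problems. They found that the available low-storage methods failed there, and they developed shifted methods, with matrices $\zeta I+UU^T$, for the smooth case instead. They also identified two difficulties: the damage caused by discarding a basis vector, and the choice of the shift $\zeta$.

We return to their original problem in the following form. *If some limited-memory metric makes a nonsmooth function well conditioned, can a method that does not know this metric exploit it?*

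Let $f:\mathcal R^N\to\mathcal R$ be convex with bounded level sets, let $x^\star$ be a minimizer, and denote

$$f^\star=f(x^\star),\qquad C(\Delta)=\{x:f(x)\le f^\star+\Delta\},\qquad |s|_M=\sqrt{s^TMs}.$$

An *evaluation* at $x$ returns $f(x)$ and an arbitrary subgradient $g(x)$. We write $y\in\partial_ef(x)$ if $f(z)\ge f(x)-e+y^T(z-x)$ for all $z$. Arithmetic is exact, $\|\cdot\|$ is the spectral norm, and the constants in $O(\cdot)$ are absolute.

We are given a starting point $x_1$, a lower bound $\underline f\le f^\star$, and an accuracy $\varepsilon$ with $0<\varepsilon<\Delta_1=f(x_1)-\underline f$. We are also given a bound $R$ on the diameter of $C(3\Delta_1)$. Let $G$ be a Lipschitz constant of $f$ on this set. Then

$$f(x+s)\le f(x)+\Delta\quad\text{for } \Delta\le\Delta_1,\ x\in C(2\Delta),\ |s|\le\Delta/G, \tag{1.1}$$

and $\Delta_1\le GR$. For $r\ge1$ and $\kappa\ge2$ we set

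$$\ell=\log(2r\kappa GR/\varepsilon).$$

When the metric is known, the following classical result applies, see [15].

**Theorem 1.1.** *Suppose that for all $x,z$*

$$|f(x)-f(z)|\le L|x-z|_M,\qquad f(x)-f^\star\ge\mu|x-x^\star|_M. \tag{1.2}$$

*Then every step of the subgradient method, with preconditioner $M^{-1}$ and Polyak's stepsize, multiplies $|x-x^\star|_M^2$ by at most $1-\mu^2/L^2$.*

We use a weaker condition, in which the metric may depend on the level.

**Assumption 1.1.** *For every $\Delta\in[\varepsilon,\Delta_1]$ there is $M_\Delta\in\mathcal S_r$ such that for all $x\in C(\Delta)$ and all $s$*

$$|s|_{M_\Delta}\le1\ \Rightarrow\ f(x+s)\le f(x)+\Delta\ \Rightarrow\ |s|_{M_\Delta}\le\kappa. \tag{1.3}$$

If $M\in\mathcal S_r$, then (1.2) implies (1.3) with $M_\Delta=(L/\Delta)^2M$ and $\kappa=3L/\mu$. The $r$ exceptional eigenvalues may be very large or very small, and $f$ may be nonsmooth in all directions. Our results are as follows.

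- Under Assumption 1.1, a method storing $12r+O(1)$ vectors needs $O(r\kappa^2\ell\log\kappa)$ evaluations if $f^\star$ is known. Otherwise it needs $O(\kappa^2\ell^2)$ more. Under (1.2) the factor $\log\kappa$ disappears (Theorem 3.1).
- Suppose only that $f$ is $\kappa$-conditioned along an unknown subspace of codimension $r$ (Assumption 4.1). Then $O(r)$ vectors and $O(r^3\ell^4(r\kappa^2+\ell))$ evaluations suffice (Theorem 4.1).
- For $r\le\kappa^2/64$ and sufficiently large $\ell$, every deterministic method needs $\Omega(r\kappa^2\ell)$ evaluations, even under (1.2) with $f^\star$ known (Theorem 5.1). In this range, $O(r)$ vectors are therefore as good as unlimited memory, up to a constant factor.

For quadratic functions, the insensitivity of conjugate gradients to a few outlying eigenvalues is classical [2]. Large outliers of smooth functions are treated in [5], using Hessian eigenvectors. For nonsmooth functions, the guarantees known to us are of other kinds.

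Cutting-plane methods converge linearly, but at a rate depending on $N$ [14], [16]. The limited-memory bundle method [9] is globally convergent, while limited-memory BFGS can fail [1]. Sketched second-order methods [7], [13] give regret bounds that improve when the subgradients have a few dominant directions. They do not compensate for directions in which the subgradients are exceptionally small. The global linear rates in [12], [20] require piecewise smoothness and depend on the number of pieces and on the growth modulus in the worst direction. The nearly linear rate in [4] is local. To our knowledge, no earlier global bound for nonsmooth functions is dimension-free and logarithmic in both kinds of outliers.

Section 2 describes the matrix updates and the discarding rule. Sections 3 and 4 contain the two methods and their convergence theory. Section 5 gives the lower bounds. No numerical experiments are reported.

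## 2 Shifted updates with limited memory

### 2.1 Description of the updates

Let $m=12r$ and $n=\min(N,2m)$. We store the VM matrix as

$$H=\zeta\Big(I+\sum_i(e^{\lambda_i}-1)z_iz_i^T\Big), \tag{2.1}$$

with at most $m$ orthonormal vectors $z_i$ and with $\lambda_i\ne0$. This is the reduced-Hessian form studied in [18, Section 2]. We use two updates, neither of which changes $\zeta$:

$$H_+=H+\frac{ss^T}{s^TH^{-1}s}\quad(\textit{expansion along } s),\qquad H_+=H-\frac{Hyy^TH}{2y^THy}\quad(\textit{contraction along } y).$$

The contraction is Shor's space dilation [16]. It can be written as $H_+^{-1}=H^{-1}+yy^T/y^THy$. The two updates multiply $\det H$ by $2$ and $1/2$, respectively.

If (2.1) has $m+1$ terms after an update, we apply the following *discarding rule*. Let $\tau=\min_i|\lambda_i|$, $\sigma_i=\operatorname{sign}\lambda_i$ and $\bar\sigma=\sum_i\sigma_i/n$. Set

$$\lambda_i^+=\lambda_i-\tau\sigma_i,\qquad \zeta_+=\zeta e^{\tau\bar\sigma}, \tag{2.2}$$

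and remove the vectors with $\lambda_i^+=0$.

Shrinking all stored values by the smallest one is the idea of Frequent Directions [11]. Here it is applied to logarithms of both signs, and the amount removed is transferred to the shift. An update, including the discarding, costs $O(m^2N)$ operations.

### 2.2 Matrix damage caused by discarding

Let $M\in\mathcal S_r$ have shift $\zeta_\star$. Let $\xi_1,\dots,\xi_N$ be the logarithms of the eigenvalues of $HM$, and put $\varphi(\xi)=\log\cosh(\xi/2)$. Define

$$D(H,M)=\sum_{i=1}^N\varphi(\xi_i)-(N-n)\,\varphi\big(\log(\zeta\zeta_\star)\big). \tag{2.3}$$

The sum is the S-divergence of $H$ and $M^{-1}$ [17]. It plays the role of the trace–determinant function of [3], and it equals

$$\log\det(H+M^{-1})-\tfrac12\log\det H+\tfrac12\log\det M-N\log2. \tag{2.4}$$

The last term of (2.3) makes the cost of a wrong shift independent of $N$.

We say that $M$ *justifies* an expansion along $s$ if $|s|_{H^{-1}}\ge4|s|_M$. It justifies a contraction along $y$ if $|y|_H\ge4|y|_{M^{-1}}$.

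**Lemma 2.1.** *Let $H\in\mathcal S_{m+1}$ and $M,M'\in\mathcal S_r$.*

*(a) $0\le D(H,M)\le(n/2)\max_i|\xi_i|$.*

*(b) If $e^{-2c}M\preceq M'\preceq e^{2c}M$, then $D(H,M')\le D(H,M)+nc$.*

*(c) If $M'\preceq M$ and the shifts are equal, then $D(H,M')\le D(H,M)+\frac12\log(\det M/\det M')$.*

*(d) An update justified by $M$ decreases $D(H,M)$ by at least $1/4$.*

**Proof.** Since $m+1+2r\le2m$, some $n$-dimensional subspace contains the ranges of the low-rank parts of $H$, $M$ and $M'$. All three matrices are scalar on its orthogonal complement. Thus $D(H,M)$ is the sum of the $n$ terms $\varphi(\xi_i)$ belonging to this subspace, and likewise for $M'$.

The function $\varphi$ is nonnegative, vanishes at zero and is $1/2$-Lipschitz. Assertions (a)–(c) now follow from the monotonicity of ordered eigenvalues.

By (2.4), a justified expansion changes $D$ by

$$\log\Big(1+\frac{s^T(H+M^{-1})^{-1}s}{s^TH^{-1}s}\Big)-\frac{\log2}2\le\log\frac{17}{16}-\frac{\log2}2<-\frac14 .$$

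Since $\varphi$ is even, $D(H,M)=D(H^{-1},M^{-1})$. The same calculation therefore applies to a contraction. □

**Lemma 2.2.** *Rule (2.2) increases $D(H,M)$ by at most $2r\tau$ for every $M\in\mathcal S_r$. Moreover, $H_+\preceq e^{2\tau}H$ and $\|H_+^{-1}\|\le\|H^{-1}\|$.*

**Proof.** Replacing $\tau$ by $t\in[0,\tau]$ in (2.2) gives the path $H(t)=He^{tB}$, where $B=\bar\sigma I-\sum\sigma_iz_iz_i^T$. The matrix $B$ commutes with $H$ and $\|B\|\le2$. Hence $H_+\preceq e^{2\tau}H$.

First consider the scalar matrix $\zeta_\star I$. Put $\lambda_i=\sigma_i=0$ for $m+1<i\le n$. Then

$$D(H(t),\zeta_\star I)=\sum_{i=1}^n\varphi(\eta_i),\qquad \eta_i=\log(\zeta\zeta_\star)+\lambda_i+t(\bar\sigma-\sigma_i).$$

For $t\le\tau$, the inequality $\sigma_i>\sigma_j$ implies $\eta_i\ge\eta_j$. Since $\varphi'$ is increasing,

$$\frac d{dt}D(H(t),\zeta_\star I)=-\frac1{2n}\sum_{i,j}(\sigma_i-\sigma_j)\big(\varphi'(\eta_i)-\varphi'(\eta_j)\big)\le0 .$$

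The smallest $\eta_i$ is attained at an index with the smallest $\sigma_i$, and this value is at most $\bar\sigma$. Thus the smallest eigenvalue of $H(t)$ does not decrease.

For general $M$, relation (2.4) gives

$$\frac d{dt}\big[D(H(t),M)-D(H(t),\zeta_\star I)\big]=\operatorname{Tr}B(X-X_0),$$

where $X=H(t)^{1/2}(H(t)+M^{-1})^{-1}H(t)^{1/2}$, and $X_0$ is the same expression with $\zeta_\star I$ in place of $M$. Both matrices lie between $0$ and $I$, and their difference has rank at most $r$. The trace is therefore at most $2r$. Integration completes the proof. □

**Theorem 2.1.** *Starting from a scalar matrix $H_1$, perform $J$ updates, applying (2.2) when necessary. Suppose that every update is justified by a current comparison matrix $M\in\mathcal S_r$, which may change between updates. Let $D_1$ be the initial value of $D$, and let $D_c$ be the total increase of $D$ caused by changes of $M$. Then*

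$$J\le8(D_1+D_c),\qquad \sum\tau\le\frac{J\log2}{m+1},\qquad \|H^{-1}\|\le\|H_1^{-1}\|+\frac J{16}\max\|M\|.$$

**Proof.** An update moves all ordered eigenvalues in the same direction and changes $\log\det H$ by $\pm\log2$. It therefore increases $\sum|\lambda_i|$ by at most $\log2$. Rule (2.2) decreases this sum by $(m+1)\tau$. This proves the second inequality.

By Lemma 2.2, the total damage caused by discarding is at most $2rJ\log2/(m+1)<J/8$. Lemma 2.1 now gives

$$0\le D_1+D_c-J/4+J/8 .$$

Finally, a justified contraction adds at most $M/16$ to $H^{-1}$. Expansions and discarding do not increase $\|H^{-1}\|$. □

## 3 A limited-memory method for nonsmooth functions

### 3.1 Description of the method

The method maintains a basic point $x$, a lower bound $\underline f$, and one aggregate vector $p$ satisfying

$$p\in\partial_{\Delta/4}f(x). \tag{3.1}$$

The aggregation follows the conjugate subgradient methods of Lemaréchal [10] and Wolfe [19]. Rescaling when such a process stalls is also known, see [6], [8]. The essential point here is that the line search recognizes both kinds of error in $H$, and otherwise produces a subgradient that decreases $|p|_H$ geometrically.

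Let $K\ge1$ be a power of two.

**Algorithm 3.1.** Set $x=x_1$, $H=R^2I$ and $p=g(x)$.

1. Set $\Delta=f(x)-\underline f$. If $\Delta\le\varepsilon$, stop.
2. *Bound step.* If $R|p|\le\Delta/4$, set $\underline f=f(x)-\Delta/2$ and $p=g(x)$, and go to Step 1.
3. *Line search.* Set $d=-Hp/|p|_H$. For $j=0,1,\dots$, let $t_j=K2^{-j}$. Evaluate the function value $f_j$ and subgradient $g_j$ at $x+t_jd$, and set $e_j=f(x)-f_j+t_jg_j^Td$. As soon as one of the following cases occurs, execute the first that applies and go to Step 1.
   - (a) *Descent step:* $f_j\le f(x)-\Delta/16$. Replace $x$ by $x+t_jd$. If $t_j|p|_H>\Delta/32$, also set $p=g_j$.
   - (b) $j=0$ and $f_0\le f(x)+\Delta$. Expand along $d$.
   - (c) $e_j\le\Delta/4$. If $j=0$, set $y=g_0$. Otherwise set $y=\gamma g_j+(1-\gamma)g_{j-1}$, where $\gamma e_j+(1-\gamma)e_{j-1}=\Delta/4$. If $|y|_H>5\Delta$, contract along $y$. Otherwise make a *null step*: replace $p$ by the point of the segment $[p,y]$ with the least norm $|\cdot|_H$.
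   - (d) $t_j=1/64$. Contract along $g_j-g(x)$.

Note that $|d|_{H^{-1}}=1$. Every line search uses at most $\log_2K+7$ evaluations.

### 3.2 Basic properties

**Lemma 3.1.** *Relations (3.1) and $\underline f\le f^\star$ are preserved. In case (c) we have $y\in\partial_{\Delta/4}f(x)$ and $y^Td\ge\Delta/(16t_j)$.*

**Proof.** We have $g_j\in\partial_{e_j}f(x)$. Taking convex combinations gives the inclusion for $y$ and preserves (3.1) in a null step.

Suppose that a descent step decreases $f$ by $\delta\ge\Delta/16$ and keeps $p$. The linearization error of $p$ at the new point is at most

$$\Delta/4-\delta+t_j|p|_H\le\Delta/4-\delta/2\le(\Delta-\delta)/4 ,$$

so (3.1) is preserved. In a bound step, (3.1) gives $f^\star\ge f(x)-\Delta/4-R|p|\ge f(x)-\Delta/2$.

Consider case (c). If $j=0$, then $g_0^Td\ge(f_0-f(x))/K>\Delta/K$. If $j\ge1$, case (a) did not occur, so $t_ig_i^Td\ge e_i-\Delta/16$ for $i=j-1,j$. Since $e_j\ge0$,

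$$2t_jy^Td\ge2\gamma\Big(e_j-\frac\Delta{16}\Big)+(1-\gamma)\Big(e_{j-1}-\frac\Delta{16}\Big)\ge\frac\Delta4-\frac\Delta8 .\qquad\square$$

**Lemma 3.2.** *Suppose that*

$$|y|_{M^{-1}}\le5\Delta/4\quad\text{for all } y\in\partial_{\Delta/4}f(x). \tag{3.2}$$

*Then $M$ justifies the contractions in cases (c) and (d).*

**Proof.** Case (c) is immediate. In case (d) we have $e_j>\Delta/4$. Put

$$w=\frac{\Delta}{4e_j}\big(g_j-g(x)\big).$$

Both $g(x)$ and $g(x)+w$ belong to $\partial_{\Delta/4}f(x)$, so $|w|_{M^{-1}}\le5\Delta/2$. Convexity gives $e_j\le t_j(g_j-g(x))^Td$. Hence $|w|_H\ge w^Td\ge\Delta/(4t_j)=16\Delta$. □

We measure the progress of null steps by

$$\omega=\log\Big(1+\frac{5\Delta}{K|p|_H}\Big)\ge0 .$$

**Lemma 3.3.** *A null step that uses $j+1$ evaluations and gives $p_+\ne0$ increases $\omega$ by at least $(j+1)/(40000K^2)$.*

**Proof.** Put $\alpha=y^Td>0$. Since $y^THp=-\alpha|p|_H<0$, the minimum over the line through $p$ and $y$ lies in the segment $[p,y]$. Direct calculation gives

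$$\frac1{|p_+|_H^2}=\frac1{|p|_H^2}+\frac{(1+\alpha/|p|_H)^2}{|y|_H^2-\alpha^2}.$$

Denote $u=5\Delta/|p|_H$ and $a=\alpha/(5\Delta)$. Lemma 3.1 and $\alpha\le|y|_H\le5\Delta$ give $2^j/(80K)\le a\le1$. We obtain $u_+^2\ge u^2+(1+au)^2$, which implies $u_+\ge u+a(1+au)/3$.

Since $1+au\ge(K+u)/(80K)$,

$$\frac{K+u_+}{K+u}\ge1+\frac{2^j}{19200K^2}.$$

The last fraction is less than one, because $2^j\le64K$. The assertion follows from $\log(1+c)\ge c/2$ on $[0,1]$ and $2^j\ge j+1$. □

### 3.3 Global convergence

**Theorem 3.1.** *Let Assumption 1.1 hold, and let $K$ be the least power of two with $K\ge4\kappa$. Then Algorithm 3.1 stores $12r+O(1)$ vectors and stops with $f(x)-f^\star\le\varepsilon$ after*

$$O\big(\kappa^2\ell\,(r\log\kappa+\nu)\big)$$

*evaluations, where $\nu$ is the number of bound steps. We always have $\nu=O(\ell)$, and $\nu=0$ if initially $\underline f=f^\star$. If (1.2) holds with $M\in\mathcal S_r$ and $\kappa\ge3L/\mu$, the factor $\log\kappa$ can be omitted.*

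**Proof.** We bound an arbitrary finite initial part of the run, which also proves termination.

Every descent or bound step multiplies $\Delta$ by at most $15/16$, so there are $O(\ell)$ such steps. Apart from a final one, they satisfy

$$\sum\log(\Delta/\Delta_+)\le\log(\Delta_1/\varepsilon)\le\ell. \tag{3.3}$$

A bound step strictly increases $\underline f$. By Lemma 3.1, none occurs if $\underline f=f^\star$.

*Number of updates.* We use $M_\Delta$ as the comparison matrix. Since $x\in C(\Delta)$, the first implication in (1.3) gives (3.2), so all contractions are justified. In case (b), the second implication gives $|d|_{M_\Delta}\le\kappa/K\le1/4$, so all expansions are justified.

Let $E_\Delta$ be the unit ball of $|\cdot|_{M_\Delta}$. Applying (1.3) at $x^\star$ gives $E_\Delta\subset C(\Delta)-x^\star\subset\kappa E_\Delta$. Together with (1.1), this yields

$$R^{-2}I\preceq M_\Delta\preceq(\kappa G/\varepsilon)^2I. \tag{3.4}$$

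Thus $D_1=O(r\ell)$ by Lemma 2.1(a). By convexity,

$$(\Delta_+/\Delta)\big(C(\Delta)-x^\star\big)\subset C(\Delta_+)-x^\star\subset C(\Delta)-x^\star .$$

Hence Lemma 2.1(b) applies to each change of $\Delta$ with $c=\log(\kappa\Delta/\Delta_+)$. Under (1.2) it applies with $c=\log(\Delta/\Delta_+)$. By (3.3) and Theorem 2.1, the number of updates is $J=O(r\ell\log\kappa)$ in general and $J=O(r\ell)$ under (1.2).

*Number of evaluations.* At the start of a line search we have $|p|>\Delta/(4R)$. By Theorem 2.1 and (3.4),

$$\omega\le\log\big(1+20R\|H^{-1}\|^{1/2}\big)\le\bar\omega$$

for some $\bar\omega=O(\ell)$.

Compare the values of $\omega$ at the starts of two consecutive line searches. If a bound step lies between them, $\omega$ decreases by at most $\bar\omega$. Otherwise there are three possibilities.

- A null step increases $\omega$ as in Lemma 3.3.
- An update decreases $\omega$ by at most $\frac12\log2+\tau$, by Lemma 2.2. Here $\tau=0$ if nothing is discarded.
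- A descent step that keeps $p$ decreases $\omega$ by at most $\log(\Delta/\Delta_+)$. If it replaces $p$, then $K|p|_H>\Delta/32$ held before the step, so the decrease is at most $\log161$.

Summing, we find that null steps use $O\big(K^2(J+(\nu+1)\ell)\big)$ evaluations. This excludes the last line search and those followed by a bound step. These, and all line searches that are not null steps, number $O(J+\ell)$ and use $O(\log K)$ evaluations each. □

The method needs no estimate of the shift of $M_\Delta$. The last term of (2.3) charges a wrong initial shift only $O(r\ell)$ updates.

## 4 Functions with arbitrary exceptional directions

Assumption 1.1 requires the level sets to resemble ellipsoids also in the exceptional directions. For example, it excludes a very steep one-sided penalty unless $\kappa$ is large. We now remove every such requirement in these directions.

**Assumption 4.1.** *For every $\Delta\in[\varepsilon,\Delta_1]$ there are a subspace $V$ of codimension at most $r$ and a number $\rho>0$ such that for all $x\in C(3\Delta)$ and $s\in V$*

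$$|s|\le\rho\ \Rightarrow\ f(x+s)\le f(x)+\Delta\ \Rightarrow\ |s|\le\kappa\rho .$$

Suppose, for instance, that the restriction of $f$ to every translate of $V$ is $L$-Lipschitz and grows at rate at least $\mu$ with the distance from its minimizer. Then Assumption 4.1 holds with $\rho=\Delta/L$ and $\kappa=7L/\mu$. The minimizers of these restrictions may form a curved valley, along which no smoothness or growth condition is imposed.

### 4.1 Geometry of the level sets

Denote $\hat r=2r$ and $\hat\kappa=3(r+1)\kappa$.

**Lemma 4.1.** *Under Assumption 4.1, for every $\Delta\in[\varepsilon,\Delta_1]$ there are an orthogonal projector $P$ with $\operatorname{rank}(I-P)\le\hat r$ and a number $\rho\in[\Delta/G,R]$ such that*

$$|P(z-z')|\le\hat\kappa\rho\quad\text{for } z,z'\in C(3\Delta), \tag{4.1}$$

$$\rho|Py|\le5\Delta/4,\quad |y|\le5G/4\quad\text{for } x\in C(2\Delta),\ y\in\partial_{\Delta/4}f(x). \tag{4.2}$$

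**Proof.** Let $\mathcal B=C(3\Delta)-C(3\Delta)$. If $z,z+s\in C(3\Delta)$, convexity gives $f(z+s/3)\le f(z)+\Delta$. Thus $|s|\le3\kappa\rho$ for $s\in\mathcal B\cap V$.

Choose $\dim V^\perp$ vectors $w_i\in\mathcal B$ whose projections onto $V^\perp$ span a parallelepiped of maximal volume. By Cramer's rule, for every $s\in\mathcal B$ there are numbers $|\beta_i|\le1$ with $s-\sum\beta_iw_i\in V$. This vector lies in $(r+1)\mathcal B$, so its norm is at most $\hat\kappa\rho$.

Let $P$ project onto the subspace of $V$ orthogonal to all $w_i$. Then (4.1) holds, and (4.2) follows from Assumption 4.1 and (1.1). Both relations remain true if a value $\rho<\Delta/G$ is replaced by $\Delta/G$, or a value $\rho>R$ by $R$. □

### 4.2 Description of the method

The basic point may now lie next to a steep wall. We therefore move it slightly towards every distant point that causes an expansion. Let $m=12\hat r$ and

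$$J_0=200\,\hat r\log\frac{6GR}\varepsilon,\qquad \theta=\frac1{32(J_0+1)},\qquad \vartheta=\min\big(\theta,\sqrt\theta/\hat\kappa\big).$$

Let $K$ be the least power of two with $K\ge36/\vartheta$.

**Algorithm 4.1.** While $\Delta=f(x)-\underline f>\varepsilon$, perform the following *stage*.

Set $H=R^2I$ and $p=g(x)$. Keeping $\Delta$ fixed, repeat Steps 2 and 3 of Algorithm 3.1 until one descent step or bound step has been made. After every expansion, replace $x$ by $x+\theta Kd$ and set $p=g(x)$.

Within a stage, let $x^0$ be the first basic point and $x^i$ the basic point after the $i$-th expansion. Let $s_i=Kd$ be the corresponding trial step. With $P$ and $\rho$ from Lemma 4.1 and $Q=I-P$, define $M_k\in\mathcal S_{\hat r}$ by

$$36M_k^{-1}=\rho^2P+(\Delta/G)^2Q+\vartheta^2\sum_{i=1}^kQs_is_i^TQ. \tag{4.3}$$

These matrices are used only in the analysis.

**Lemma 4.2.** *Let $k\theta\le1/32$. Then $f(x^k)\le f(x^0)+\Delta/32$, and (3.2) holds at $x^k$ with $M=M_k$. For $k\ge1$, the matrix $M_k$ justifies the $k$-th expansion.*

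**Proof.** Put $z^i=x^{i-1}+s_i$. Case (b) gives $f(z^i)\le f(x^{i-1})+\Delta$, hence $f(x^i)\le f(x^{i-1})+\theta\Delta$. This proves the first assertion and shows that $x^i\in C(2\Delta)$ and $z^i\in C(3\Delta)$.

Let $y\in\partial_{\Delta/4}f(x^k)$. The affine function

$$h(z)=f^\star+3\Delta-\big[f(x^k)-\Delta/4+y^T(z-x^k)\big]$$

is nonnegative on $C(3\Delta)$, and $h(x^k)\le13\Delta/4$. We have $h(x^i)=(1-\theta)h(x^{i-1})+\theta h(z^i)$ and $(1-\theta)^k\ge31/32$. Hence $h(x^i)\le4\Delta$ and $\theta\sum_ih(z^i)\le4\Delta$. It follows that

$$\theta\sum_{i=1}^k|y^Ts_i|\le\theta\sum_{i=1}^k\big(h(z^i)+h(x^{i-1})\big)\le5\Delta .$$

By (4.1) and (4.2), $|y^TPs_i|\le5\hat\kappa\Delta/4$. Therefore

$$\vartheta^2\sum_{i=1}^k(y^TQs_i)^2\le2(5\Delta)^2+2k\theta(5\Delta/4)^2\le51\Delta^2 .$$

Now (4.2) and (4.3) give $36|y|_{M_k^{-1}}^2\le55\Delta^2$, which implies (3.2).

Finally, (4.1) and (4.3) give $|s_k|_{M_k}^2\le36(\hat\kappa^2+\vartheta^{-2})\le72\vartheta^{-2}\le K^2/16$, while $|s_k|_{H^{-1}}=K$. □

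### 4.3 Global convergence

**Theorem 4.1.** *Under Assumption 4.1, Algorithm 4.1 stores $24r+O(1)$ vectors and stops with $f(x)-f^\star\le\varepsilon$ after $O\big(r^3\ell^4(r\kappa^2+\ell)\big)$ evaluations.*

**Proof.** Consider an initial part of a stage containing at most $J_0+1$ updates. Start with the comparison matrix $M_0$, and change it to $M_k$ immediately before the $k$-th expansion. By Lemmas 4.2 and 3.2, all updates are justified.

The eigenvalues of $R^2M_0$ lie in $[1,(6GR/\Delta)^2]$, so $D_1\le24\hat r\log(6GR/\varepsilon)$. The matrices $M_k$ decrease and have a common shift. Since $|s_i|\le R$ and $k\vartheta^2\le1$, Lemma 2.1(c) gives

$$D_c\le\frac{\hat r}2\log\Big(1+\frac{G^2R^2}{\Delta^2}\Big)\le\hat r\log\frac{6GR}\varepsilon .$$

By Theorem 2.1, this part of the stage contains at most $J_0$ updates. The count can therefore never exceed $J_0$, and Lemma 4.2 applies throughout the stage.

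As in the proof of Theorem 3.1, $\omega=O(\ell)$ at the start of every line search, because $\|M_k\|\le36G^2/\varepsilon^2$. By Lemma 3.3, a run of consecutive null steps uses $O(K^2\ell)$ evaluations. Hence a stage uses $O(J_0K^2\ell)$ evaluations.

A bound step gives a valid lower bound, as in Lemma 3.1, and the new gap is $\Delta/2$. By Lemma 4.2, a descent step gives a gap of at most $\Delta+\Delta/32-\Delta/16$. Thus there are $O(\ell)$ stages. It remains to substitute $J_0=O(r\ell)$ and $K^2=O(r^2\ell^2+r^3\kappa^2\ell)$. □

We do not claim that the exponents in Theorem 4.1 are optimal.

## 5 Lower bounds

In this section a method is any deterministic rule that chooses the next point from all previous evaluations. Its memory is unlimited, and its output counts as one of its points. We use resisting oracles in the sense of [14].

### 5.1 The cost of an unknown metric

**Theorem 5.1.** *Let $\kappa\ge16$, $1\le r\le\kappa^2/64$ and $R\ge16r^4\kappa^2$. Put $k=\lfloor\kappa^2\log R/128\rfloor$ and $T=rk$, and let $N\ge2T+r$. For every method there is a convex $1$-Lipschitz function $f$ with the following properties.*

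*(a) $f^\star=0$, $f(0)=1$, and $C(3)$ has diameter at most $R$.*

*(b) Condition (1.2) holds with $3L/\mu\le\kappa$ and $M^{-1}=I+UU^T$, where $U$ has $r$ columns.*

*(c) $f\ge1/2$ at the first $T$ points of the method.*

**Proof.** Denote

$$a=8/\kappa,\qquad b=\sqrt{1-a^2},\qquad \delta=a/(2r),\qquad \beta_j=1-(j-1)/(2r).$$

We divide the evaluations into $r$ phases of length $k$. A *new vector* is a unit vector orthogonal to all points chosen so far and to all earlier new vectors.

*Construction.* Suppose that $w_1,\dots,w_{j-1}$ have been constructed, and let $P_{j-1}$ project onto their orthogonal complement. At the start of phase $j$, choose a new vector $h_j$ and set $l_j(x)=\beta_j+\delta h_j^Tx$.

When the method chooses $x_t$ in this phase, let $q_t$ be the normalization of $P_{j-1}x_t$, or zero if this vector vanishes. Choose a new vector $e_t$ and put $v_t=aq_t+be_t$. Return the value and a subgradient at $x_t$ of

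$$F_t(x)=\max\Big\{\max_{i\le t}v_i^Tx,\ \max_{i\le j}|l_i(x)|\Big\}.$$

At the end of the phase, start with $w=h_j$. For each $t$ in the phase, in increasing order, replace $w$ by $w-(a/b)(q_t^Tw)e_t$. Call the result $w_j$.

Each replacement makes $w$ orthogonal to $v_t$ and preserves its orthogonality to earlier $v_i$. It multiplies $|w|^2$ by at most $1+a^2/b^2=b^{-2}$. The vectors $v_t$ of later phases are orthogonal to $w_j$ by construction. Hence, for all $t,i,j$,

$$v_t^Tw_j=0,\qquad h_i^Tw_j=\delta_{ij},\qquad |w_j|\le b^{-k}\le e^{a^2k}\le\sqrt R, \tag{5.1}$$

where $\delta_{ij}$ is the Kronecker symbol. With $P=P_r$ and $Q=I-P$, define

$$f(x)=\max\{F_T(x),\,a|Px|\}.$$

This function is convex and $1$-Lipschitz, and $f(0)=1$.

*Consistency of the answers.* Let $t$ belong to phase $j$. Then $v_t^Tx_t=a|P_{j-1}x_t|$. This number is at least $a|Px_t|$. It is also at least $v_i^Tx_t=aq_i^Tx_t$ for every $i>t$, because $q_i=P_{j-1}q_i$.

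Either $v_t^Tx_t\ge1$, or $|h_j^Tx_t|\le|P_{j-1}x_t|<1/a$. In the second case $l_j(x_t)\ge\beta_j-\delta/a=\beta_{j+1}$. Thus in both cases $F_t(x_t)\ge\beta_{j+1}\ge1/2$.

For $i>j$ we have $l_i(x_t)=\beta_i\le\beta_{j+1}$. Therefore $f(x_t)=F_t(x_t)$. Since $f\ge F_t$, all answers are valid for $f$. This proves (c).

*Conditioning.* Put $x^\star=-\sum_j\beta_jw_j/\delta$ and $Y=(h_1,\dots,h_r)$. By (5.1),

$$f(x^\star+s)=\max\Big\{a|Ps|,\ \max_tv_t^TPs,\ \delta\max_j|h_j^Ts|\Big\}.$$

In particular $f^\star=0$. Let $|s|_0^2=|Ps|^2+\delta^2|Y^Ts|^2$. The function $f$ is $1$-Lipschitz in this norm. Since $r\le a^{-2}$, we also have $f(x^\star+s)\ge a|s|_0/\sqrt2$.

Set $M=P+\delta^2QYY^TQ$. This matrix is positive definite by (5.1), and $M^{-1}-I$ is positive semidefinite of rank at most $r$. Moreover,

$$\big||s|_0-|s|_M\big|\le\delta|Ps|\le|s|_M/4 .$$

Thus (1.2) holds with $L=5/4$ and $\mu=a/2$, which proves (b).

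Finally, let $x^\star+s\in C(3)$. Then $|Ps|\le3/a$ and $|h_j^TQs|\le3/\delta+3/a\le12r/a$. Since $Qs=\sum_j(h_j^TQs)w_j$, we obtain $|s|\le15r^2\sqrt R/a\le R/2$. This proves (a). □

For these functions, $x_1=0$ and $\varepsilon=1/4$, Theorem 3.1 gives the bound $O(r\kappa^2\log R)$. Algorithm 3.1 is therefore optimal up to an absolute constant in the range of Theorem 5.1.

### 5.2 The shape of the level sets is not sufficient

Condition (1.3) is required at every point of $C(\Delta)$. Requiring it only at $x^\star$ would not suffice, even for $r=1$.

**Theorem 5.2.** *For every $T\ge1$, every $N\ge2T+1$ and every method, there is a convex function with $f^\star=0$ and $f(0)=1$ that has the following properties. Its Lipschitz constant and the diameter of $C(3)$ are $O(\sqrt T)$. It satisfies (1.3) at $x=x^\star$ for all $\Delta\le1$, with $r=1$ and $\kappa=8$. Nevertheless, $f\ge2/3$ at the first $T$ points of the method.*

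**Proof.** Choose a new vector $h$. For the point $x_t$, let $q_t$ be its normalization (or zero), choose a new vector $e_t$, and put $v_t=q_t+4\sqrt{T+4}\,e_t$. Answer according to the function $\max\{|1+h^Tx/2|,\max_{i\le t}v_i^Tx\}$.

Let $x^\star=-2h-\sum_te_t$, so that $|x^\star|=\sqrt{T+4}$. Let $P$ project onto the orthogonal complement of $x^\star$, and define

$$f(x)=\max\Big\{|Px|,\ |1+h^Tx/2|,\ \max_tv_t^Tx\Big\}.$$

The number $v_t^Tx_t=|x_t|$ is at least $|Px_t|$ and at least $v_i^Tx_t$ for $i>t$. Hence the answers are valid, and $f(x_t)\ge\max(|x_t|,1-|x_t|/2)\ge2/3$.

Write $s=\alpha x^\star+Ps$ and define $M\in\mathcal S_1$ by $|s|_M^2=\alpha^2+|Ps|^2$. At $x^\star+s$, the maximum of the first two terms of $f$ lies between $|s|_M/2$ and $2|s|_M$.

If $|s|_M\le1/4$, then $e_t^T(x^\star+s)\le-1/2$ and $|x^\star+s|\le2|x^\star|$, so $v_t^T(x^\star+s)\le0$. For $\Delta\le1$ it follows that

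$$\{s:|s|_M\le\Delta/4\}\subset C(\Delta)-x^\star\subset\{s:|s|_M\le2\Delta\}.$$

The second inclusion holds for every $\Delta$ and bounds the diameter of $C(3)$. The Lipschitz bound follows from $|v_t|=O(\sqrt T)$. □
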